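\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{instance}{Numerical Instance}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Finite Convergence of a Geometric Branch and Bound
Method for Robust Maximization of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the geometric branch-and-bound algorithm of Luo and Mehrotra, which
maximizes the minimum of finitely many convex functions over a polytope. We give
a short proof of their theorem that the algorithm stops after finitely many
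iterations with an $\epsilon$-optimal solution. The proof compares the rounded
values of the cuts at the vertices of the polytope. It takes no limits, and it
uses neither continuity of the functions nor a bound on their subgradients.
\end{abstract}

\section{Introduction}
Let $X\subset\R^n$ be a nonempty polytope, and let $f_1,\dots,f_K:X\to\R$ be
convex candidate functions. This paper concerns the problem
\begin{equation}\label{RM}
\max_{x\in X} f(x),\qquad\text{where } f(x)=\min_{k\in[K]}f_k(x). \tag{RM}
\end{equation}
Fix $\epsilon>0$. A point $x\in X$ is \emph{$\epsilon$-optimal} if
$f(y)\le f(x)+\epsilon$ for all $y\in X$. Luo and Mehrotra \cite{LM} solve
\eqref{RM} by a generalized geometric branch-and-bound (G2B2) algorithm. It
approximates each $f_k$ from below by tangent planes, called cuts, and splits a
region according to which cut is larger. Their main theorem
\cite[Theorem~3.1]{LM} states that for bounded convex candidate functions the
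algorithm is finite and its output is $\epsilon$-optimal. We give a simpler
proof of this theorem.

\subsection{Motivation}
The proof in \cite{LM} takes a limit point of the points of tangency, and appeals
to uniform continuity of the gap between $f_k$ and its tangent planes at that
limit point. To finish along these lines, one needs a corresponding estimate for
the cuts that the algorithm actually generates. A bound on the subgradients would
supply it, but the theorem assumes no such bound.

\begin{example}
The function $-\sqrt{x}$ is convex and bounded on $[0,1]$, and it has no
subgradient at $0$. At the point $\sqrt t$, its tangent at $t\in(0,1)$ has error
$(1-t^{1/4})^2/2$. As $t\to0$, this error tends to $1/2$, while the distance
between $t$ and $\sqrt t$ tends to $0$. So there is no common radius within which
all cuts are accurate. A bounded convex function on $[0,1]$ may even be
discontinuous: take the value $1$ at $0$ and the value $0$ elsewhere.
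\end{example}

These difficulties disappear if one ignores where the points of tangency lie and
compares the cuts with each other.

\subsection{Contributions}
\begin{enumerate}
\item We prove the theorem under its original hypotheses, for every choice of
subgradients. The analysis in the original proof is replaced by one fact: a
sequence of integers that is bounded above has a nonincreasing subsequence. No
result of \cite{LM} is used.
\item The algorithm in \cite{LM} takes a polytope as input, while the theorem
there calls $X$ a compact set. We show that the same proof covers every compact
$X$ if the functions are convex on a polytope containing $X$. We also show that
the algorithm can run forever for a function given only on a disc.
\end{enumerate}

\subsection{Organization of this paper}
Section~\ref{sec:lit} credits the earlier ideas on which the proof draws.
Section~\ref{sec:method} describes the algorithm and its bounds.
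Section~\ref{sec:conv} proves the theorem, and then discusses the feasible set
and the oracle tolerance.

\subsection{Literature review}\label{sec:lit}
\subsubsection{Convergence of cutting-plane methods}
The classical argument, due to Kelley \cite{Kelley}, uses a bound on the slopes
of the cuts to keep the trial points apart, and then uses compactness. The only
proof for the G2B2 algorithm that we know is the one in \cite{LM}. All our
comments on that paper refer to its arXiv version.

The closest argument to ours appears in a recent paper on Benders decomposition
\cite{Benders}. To show that only finitely many cuts are added, it extracts a
subsequence of cuts whose values are monotone at every vertex, and compares
sufficiently late pairs in that subsequence. We take the idea of comparing cuts
at the vertices from there, and Lemma~\ref{lem:cuts} is a variant of that step.
We round the values first, which removes the convergence argument and leaves the
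usual proof of Dickson's lemma \cite{Dickson}. A G2B2 cut acts only in the
subtree where it is generated, so we apply the comparison along one infinite
branch, found as in K\H{o}nig's lemma \cite{Konig}.

\subsubsection{Convex functions on polytopes}
Polytopes are known to play a special role in the boundary behavior of convex
functions. Gale, Klee and Rockafellar \cite{GKR} show that a convex function on a
polytope is upper semicontinuous. Pauwels \cite{Pauwels} considers a continuous
Legendre function on a convex body, and shows that the error at $y$ of the
tangent plane at $x$ tends to zero as $x\to y$, for every $y$, exactly when the
body is a polytope. We use neither result, but Numerical
Instance~\ref{inst:disc} is in the spirit of the disc example in \cite{Pauwels}.

\section{The Generalized Geometric Branch-and-bound Method}\label{sec:method}
The method described in this section is that of \cite[Section~3]{LM}. A
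\emph{cut} of $f_k$ at $\bar x\in X$ is an affine function $\psi$ with
\[
\psi\le f_k\ \text{ on } X,\qquad \psi(\bar x)=f_k(\bar x).
\]
Equivalently, $\psi(x)=f_k(\bar x)+g^\top(x-\bar x)$ for a subgradient $g$. The
method presupposes that a subgradient is available wherever it asks for one. We
allow any choice.

A node is a nonempty polytope $P\subset X$ together with affine functions
$f^P_k\le f_k$, $k\in[K]$. The root is $X$, with given affine lower
approximations $\widehat f_k$, such as tangent planes.

\subsection{Upper and lower bounds computation}
At a node $P$, an oracle approximately maximizes the errors $f_k-f_k^P$ over $P$.
This separation step produces a set $\mK_P\subset[K]$ of
\emph{$\epsilon$-accurate} indices, for which the error is at most $\epsilon$ on
$P$. We put $v^P_k=0$ for these indices. For each remaining index it produces an
$\epsilon$-optimal point $x^P_k\in P$, whose error $v^P_k$ exceeds a fixed
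threshold $\tau>0$. In formulas,
\begin{align}
f_k&\le f^P_k+v^P_k+\epsilon\quad\text{on } P &&\text{for all } k\in[K],
\label{eq:upper}\\
v^P_k&=f_k(x^P_k)-f^P_k(x^P_k)>\tau &&\text{for all } k\notin\mK_P.
\label{eq:viol}
\end{align}
Nothing else about this step will be used. The threshold in \cite{LM} is
$\tau=\epsilon$, and we allow any $\tau>0$. For example, an oracle of accuracy
$\eta\in[0,\epsilon)$ gives \eqref{eq:upper} and \eqref{eq:viol} with
$\tau=\epsilon-\eta$, if $k$ is put in $\mK_P$ whenever the reported error is at
most $\tau$. The case $\eta=\epsilon$ is treated in Remark~\ref{rem:tol}.

To \emph{evaluate} $P$ is to perform the separation step and then solve the
linear program
\begin{equation}\label{eq:LP}
U[P]=\max\big\{\theta:\ x\in P,\ \ \theta\le f^P_k(x)+v^P_k+\epsilon\ \
\forall k\in[K]\big\}.
\end{equation}
Let $x^P$ be an optimal point, and put $L[P]=f(x^P)$.

\begin{proposition}\label{prop:bounds}
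Every node $P$ has the following properties:
\begin{enumerate}
\item[\emph{(a)}] $f\le U[P]$ on $P$.
\item[\emph{(b)}] If $\mK_P=[K]$, then $U[P]\le L[P]+\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a): By \eqref{eq:upper}, the pair $(x,\theta)=(y,f(y))$ is feasible in
\eqref{eq:LP} for every $y\in P$.

(b): All $v^P_k$ vanish, so
$U[P]=\min_k f^P_k(x^P)+\epsilon\le f(x^P)+\epsilon$.
\end{proof}

\subsection{The G2B2 algorithm}
Throughout Algorithm~\ref{alg}, $x^\epsilon$ is the best of the points $x^P$
computed so far, and $L=f(x^\epsilon)$. The number $U$ is the largest $U[P]$ over
the unpruned leaves, or $-\infty$ if there are none.

\begin{algorithm}[ht]
\caption{The G2B2 algorithm of Luo and Mehrotra for \eqref{RM}.}\label{alg}
\begin{algorithmic}
\STATE Evaluate the root $X$.
\WHILE{$U-L>\epsilon$}
\STATE 1. Select an unpruned leaf $P$ with $U[P]=U$.
\STATE 2. Select $k\notin\mK_P$ with the largest $v^P_k$, and a cut $\psi$ of
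$f_k$ at $x^P_k$.
\STATE 3. Branch $P$ into $P'=\{x\in P: f^P_k(x)\ge\psi(x)\}$ and
$P''=\{x\in P: f^P_k(x)\le\psi(x)\}$.
\STATE \hspace{4mm} The children inherit the affine functions of $P$, except that
$f^{P''}_k=\psi$.
\STATE 4. Discard any empty child, evaluate the others, and update $x^\epsilon$
and $L$.
\STATE 5. Prune every leaf $Q$ with $U[Q]\le L$, and update $U$.
\ENDWHILE
\STATE Return $x^\epsilon$.
\end{algorithmic}
\end{algorithm}

The selected leaf satisfies $U[P]>L+\epsilon\ge L[P]+\epsilon$. By
Proposition~\ref{prop:bounds}(b), the index required in Step~2 therefore exists.
The instruction in \cite{LM} to prune a selected leaf with $\mK_P=[K]$ is never
reached, and we have omitted it.

\begin{remark}
The description in \cite{LM} has a few inconsistencies, which we resolve as
follows.
\begin{enumerate}
\item[(i)] The root is evaluated before it is branched, as in Numerical
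Instance~2 there.
\item[(ii)] Display (14) there and the update after it interchange the accurate
and inaccurate indices. We follow the definition in Section~3.1 there.
\item[(iii)] The point $x^\epsilon$ is the current best solution, as in the text
there, and so it attains $L$. The pseudocode looks for it only among the current
leaves.
\item[(iv)] We test $U-L$ in place of $|U-L|$. The two tests differ only when
every leaf has been pruned, so that no further iteration is possible.
\end{enumerate}
\end{remark}

\section{Finite Convergence for General Convex Candidate Functions}
\label{sec:conv}
\subsection{The convergence theorem}

\begin{lemma}\label{lem:cuts}
For any infinite sequence $\psi_1,\psi_2,\dots$ of cuts of $f_k$, there are
$i<j$ such that $\psi_j<\psi_i+\tau$ on $X$.
\end{lemma}
\begin{proof}
At a vertex $w$ of $X$, the integers $\lfloor\psi_i(w)/\tau\rfloor$ are at most
$f_k(w)/\tau$. Hence they have an infinite nonincreasing subsequence: take a
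largest term, then a largest term after it, and so on. Pass to such a subsequence
for each of the finitely many vertices in turn, and let $i<j$ be two surviving
indices. Then $\psi_j<\psi_i+\tau$ at every vertex. Both sides are affine, so the
inequality holds on $X$.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.1]{LM}}]\label{thm:main}
Let $f_1,\dots,f_K$ be convex and bounded on the polytope $X$. Then
Algorithm~\ref{alg} stops after finitely many iterations, and its output is
$\epsilon$-optimal for \eqref{RM}.
\end{theorem}
\begin{proof}
When $P$ is branched with a cut $\psi$ of $f_k$, the approximation of $f_k$ on
either child equals $\max\{f^P_k,\psi\}$, and the other approximations do not
change. So approximations never decrease down the tree, and
\begin{equation}\label{eq:mono}
f^Q_k\ge\psi\quad\text{on } Q,\qquad\text{for every proper descendant $Q$ of $P$.}
\end{equation}

Suppose that the algorithm never stops. The nodes it creates then form an
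infinite binary tree. Starting at the root and always moving to a child with
infinitely many descendants, we obtain an infinite path. Some index $k$ is
selected in Step~2 at infinitely many nodes of this path. Call these nodes
$P_1,P_2,\dots$ in order, and let $\psi_j$ be the cut made at
$x_j=x^{P_j}_k\in P_j$. For all $i<j$, \eqref{eq:viol} and \eqref{eq:mono} give
\[
\psi_j(x_j)=f_k(x_j)>f^{P_j}_k(x_j)+\tau\ge\psi_i(x_j)+\tau .
\]
This contradicts Lemma~\ref{lem:cuts}, so the algorithm stops.

The children of a node cover it, so at termination every $y\in X$ lies in some
leaf $P$. If $P$ was pruned, then $U[P]\le L$, because $L$ never decreases.
Otherwise $U[P]\le U\le L+\epsilon$. In both cases
Proposition~\ref{prop:bounds}(a) gives
$f(y)\le L+\epsilon=f(x^\epsilon)+\epsilon$.
\end{proof}

\subsection{The feasible set and the oracle tolerance}
This subsection is not needed for Theorem~\ref{thm:main}. It settles two other
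ways of reading the statement in \cite{LM}.

First, Algorithm~\ref{alg} makes sense for any nonempty compact $X$. The nodes
are then compact sets and the maximum in \eqref{eq:LP} is attained, although
\eqref{eq:LP} need not be a linear program.

\begin{corollary}\label{cor:compact}
Theorem~\ref{thm:main} holds for any nonempty compact set $X$, provided that the
$f_k$ are finite and convex on a polytope $Y\supset X$ and subgradients are taken
relative to $Y$. In particular, it holds for convex functions $f_k:\R^n\to\R$
with their ordinary subgradients.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:cuts} on $Y$. The rest of the proof is unchanged. For the
last statement, let $Y$ be a box containing $X$.
\end{proof}

The proviso cannot simply be dropped.

\begin{instance}\label{inst:disc}
Let $X$ be the closed unit disc, $e=(1,0)$, $K=1$, $\epsilon=1$ and $\tau\le1$.
Let $f_1=0$, regarded as a function on $X$ only, and let
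$\widehat f_1(x)=e^\top x-1$. Choose distinct points $p_i\ne-e$ on the unit
circle with $p_i\to-e$ and $e^\top p_i\le-1/2$. For $\lambda_i>0$, the function
$\psi_i(x)=\lambda_i(p_i^\top x-1)$ is a cut at $p_i$. The set
$\{e,-e\}\cup\{p_j:j>i\}$ is compact and omits $p_i$, so we can take $\lambda_i$
large enough that $\psi_i\le-2\le\widehat f_1$ on this set.

Put $Q_1=X$ and $Q_{i+1}=\{x\in Q_i:\widehat f_1(x)\ge\psi_i(x)\}$. Then $Q_i$
contains $e$ and $p_i$. The error $f_1-\widehat f_1$ is at most $2$ on $X$ and at
least $3/2$ at $p_i$. So at $Q_i$ the oracle may return $p_i$, and the cut
$\psi_i$ creates the child $Q_{i+1}$. Taking $x=e$ in \eqref{eq:LP} gives
$U[Q_i]\ge5/2$, while $L=0$ throughout. In such a run some $Q_i$ is always an
unpruned leaf, and the algorithm never stops.
\end{instance}

Second, one may read \cite{LM} as using the same tolerance for the oracle and for
the accuracy test.

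\begin{remark}\label{rem:tol}
Suppose that $k$ is put in $\mK_P$ whenever an oracle of accuracy $\epsilon$
reports an error of at most $\epsilon$. This certifies only $2\epsilon$-accuracy,
so \eqref{eq:upper} and Proposition~\ref{prop:bounds}(a) hold with an extra
$\epsilon$ on the right. The termination argument uses neither of them. Hence
this variant also stops, and its output is $2\epsilon$-optimal. Running it with
$\epsilon/2$ gives an $\epsilon$-optimal point.

The factor $2$ is unavoidable for this variant. Take $K=1$, $X=[0,1]$,
$f_1(x)=2\epsilon x^2$ and $\widehat f_1=0$. The oracle may report the error
$\epsilon$ at $1/\sqrt2$, and \eqref{eq:LP} may then return $x=0$ with
$U=\epsilon$. The variant stops with value $0$, whereas the optimum is
$2\epsilon$.
\end{remark}

\section{Concluding Remarks}
Finite convergence of the G2B2 algorithm rests on two facts. Along a branch, each
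new cut of a function exceeds all its earlier cuts by more than $\tau$ at some
point. No infinite sequence of cuts can do this, because cuts are affine and are
bounded above at the finitely many vertices. Convexity serves only to supply the
cuts. Like the original theorem, the argument gives no bound on the number of
iterations.

\end{document}
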